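# The sharp damage threshold for the multigrid method of the peridynamic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peridynamic models describe failure by breaking bonds, which destroys the Toeplitz structure used in their multigrid analysis. We consider the meshfree discretization of linear peridynamic elasticity on a partly clamped polyhedral body in dimension $d\ge2$. The kernel is integrable and bounded below within the horizon $\delta$, and the broken bonds may be placed arbitrarily. Suppose that the damage index, the fraction of its bonds that a particle has lost, is at most $1/2-\varepsilon$ everywhere, and that the particle spacing $h$ is at most a small constant times $\varepsilon\delta$. We prove that the Galerkin V-cycle with damped Jacobi smoothing, coarsening from the particles to the horizon scale, contracts by the factor $1-c\varepsilon^4$. The constant $c$ is independent of $h$, $\delta$, $\varepsilon$, the number of levels and the damage pattern. The threshold $1/2$, the exponent $4$ and the order of the restriction on $h/\delta$ are all sharp. If the damage index is only bounded away from one, the number of preconditioned eigenvalues below $c\varepsilon^4$ is controlled by the volume in which the index exceeds $1/2-\varepsilon$. The main step is a sharp Korn inequality for damaged bodies.

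## 1. Introduction

Peridynamics [19] replaces the stresses of classical elasticity by forces along bonds, which join material points lying within a horizon $\delta$ of each other. Its purpose is the simulation of failure. Overstretched bonds are removed, and the state of the material is recorded by the *damage index* $\varphi(x)$, the fraction of the bonds of $x$ that are broken [20]. An implicit or quasi-static simulation therefore solves a sequence of vector-valued systems from which an irregular set of bonds has been deleted.

The convergence theory for solvers of nonlocal models mostly concerns scalar problems without damage. Chen and Deng [7] proved uniform convergence of the two-grid method for a one-dimensional Toeplitz system, and treated special cases of the multigrid method (MGM). Further structured systems were analyzed in [6, 8]. Lu, Nie, Zhang and Zhang [16] recently gave an additive preconditioner for nonlocal diffusion that is robust in the mesh size and the horizon, for translation invariant kernels. Multilevel methods for the fractional Laplacian are studied in [2, 12]. Korn inequalities for peridynamic energies have been developed for intact bodies; see [17, 18] and their references. For scalar fractional energies, Chaker and Silvestre [5] allow the kernel to vanish on a large set.

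The difficulty overcome in [7] is that, when $h\ll\delta$, each single bond carries a vanishing share of the stiffness. This also suggests that no single bond matters, and raises the question answered here: *how much damage can the MGM tolerate if the broken bonds are chosen in the worst possible way?* The damage index ignores the positions and directions of the broken bonds. For instance, the value $1/2$ may describe either uniform degradation or a through crack [13]. It is thus not evident that this index controls anything.

We prove that it determines the worst-case convergence factor up to constants. In the setting of Section 2, let $A_J$ be the stiffness matrix and $B_J$ the V-cycle operator. If $h/\delta$ and $\delta$ are at most a small constant times $\varepsilon$, then

$$
c\,\varepsilon^4\ \le\ \inf_{\max\varphi\,\le\,1/2-\varepsilon}\Big(1-\|I-B_JA_J\|_{A_J}\Big)\ \le\ C\varepsilon^4, \tag{1.1}
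$$

where the infimum runs over damage patterns (Theorems 4.4 and 5.1). The lower bound does not need the condition on $\delta$. It covers bond-based and state-based materials, irregular particle clouds, free surfaces and notches. Theorem 4.5 treats patterns with $\varphi\le1-\theta$, which may contain cracks and fragments: only the region where $\varphi>1/2-\varepsilon$ contributes to the number of small eigenvalues. The constants are not explicit, so the results concern well resolved horizons and say nothing about a small fixed ratio such as $\delta=3h$.

Several ideas come from other fields. The threshold $1/2$ is known for the *connectivity* of random geometric graphs, by work of Espuny Díaz, Lichev and Wesolek [11], and we use their observation that nearby vertices keep common neighbors. Degree conditions for the *generic* rigidity of dense graphs appear in [15]. Neither work gives a stiffness bound for prescribed particle positions. Lemma 3.3 combines the counting argument of [14] with a quantitative form of the rigidity of complete bipartite frameworks [1, 22]. The rough Galerkin matrices are handled by the Carleson measure argument of David and Journé [9].

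Section 2 describes the scheme and the algorithm. The Korn inequality is proved in Section 3 and the convergence of the V-cycle in Section 4. Section 5 establishes sharpness, and Section 6 concludes.

## 2. Preliminaries: meshfree scheme and multigrid method

### 2.1. The damaged peridynamic operator and its discretization

Let $d\ge2$ and let $\mathcal T_1$ be a finite conforming mesh of closed simplices in $\mathbb R^d$. The body $\Omega$ is the interior of their union, possibly with some closed facets (notches) removed. We assume that $\Omega$ is connected. The clamped part $\Omega_D$ is the union of some, but not all, of the simplices.

The particles form a finite set $X\subset\Omega$. A measurable map $\pi:\Omega\to X$ with $|\pi(\xi)-\xi|\le h$ gives each particle a cell $\pi^{-1}(x)$ of positive volume. We put $\nu(E)=|\pi^{-1}(E\cap X)|$, so integrals with respect to $\nu$ are the usual meshfree sums. The family of $x$ is

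$$
H_x=\{y\in X:\ |y-x|\le\delta,\ [x,y]\subset\Omega\}.
$$

A *damage pattern* is a symmetric function $\mu:X\times X\to[0,1]$ with $\mu(x,x)=1$ and $\mu(x,y)=0$ for $y\notin H_x$. Intact bonds have $\mu=1$ and broken bonds have $\mu=0$. The damage index is

$$
\varphi(x)=1-\frac1{\nu(H_x)}\int\mu(x,y)\,d\nu(y).
$$

For $u:X\to\mathbb R^d$ define

$$
s_u(x,y)=(u(y)-u(x))\cdot(y-x),\qquad 
\mathcal E_u(x)=\delta^{-d-4}\int\mu(x,y)\,s_u(x,y)^2\,d\nu(y).
$$

A *rigid motion* is an affine map $r$ with skew-symmetric gradient. It satisfies $s_r=0$.

The stiffness form is $a(u,v)=\int a_x(u,v)\,d\nu(x)$, where the $a_x$ are symmetric bilinear forms with

$$
\mathcal E_u(x)\le a_x(u,u)\le\int\mu(x,y)\gamma(x,y)s_u(x,y)^2\,d\nu(y). \tag{2.1}
$$

Here $\gamma\ge0$ is symmetric and satisfies

$$
\int_{H_x}\gamma(x,y)|y-x|^2d\nu(y)\le\Lambda\delta^{-2},\qquad 
\gamma(x,y)\le\Lambda\delta^{-d-4}\quad\text{if }|y-x|\ge\delta/2. \tag{2.2}
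$$

Bond-based materials have equality on the right of (2.1), with $\gamma\ge\delta^{-d-4}$. An example is the kernel $\gamma=\delta^{-d-1}|y-x|^{-3}$ of [20] on a uniform grid. The linear state-based solid [21], with fixed positive moduli and with the dilatation computed from the surviving bonds, is also covered. It splits $s_u(x,\cdot)$ orthogonally into two parts and gives each a positive weight.

### 2.2. Multigrid method

Let $\mathcal T_1,\dots,\mathcal T_L$ be nested, conforming, shape regular meshes, the simplices of $\mathcal T_k$ having diameter comparable to $h_k=2^{-k}$. The last mesh is at the horizon scale: $h_L\le C\delta$, and the interior of each of its simplices contains a closed ball of radius $2\delta$.

For $k\le L$, let $\mathcal M_k$ consist of the vector fields that are continuous on $\Omega$, affine on each simplex of $\mathcal T_k$, and zero on $\Omega\cap\Omega_D$. The finest level is $J=L+1$, and $\mathcal M_J$ consists of all $u:X\to\mathbb R^d$ vanishing on $\Omega_D$.

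Two simplices are *adjacent*, written $T\sim T'$, if they share a facet that is not contained in $\partial\Omega$. A set of simplices is *chain-connected* if this relation connects it. A *node* is a vertex together with a maximal chain-connected set of simplices containing it, so vertices on notches are duplicated. The hat functions of the nodes having no simplex in $\Omega_D$, multiplied by the coordinate vectors, form a basis $\Psi_k$ of $\mathcal M_k$. In $\mathcal M_J$ we use the particle values as coordinates.

The prolongation $I_{k-1}^k$ is inclusion for $k\le L$ and evaluation at the particles for $k=J$. Let $A_J$ be the matrix of $a$, and put

$$
A_{k-1}=(I_{k-1}^k)^TA_kI_{k-1}^k,\qquad S_k=\omega D_k^{-1},\qquad K_k=I-S_kA_k .
$$

Here $D_k$ is the diagonal of $A_k$, and $\omega\in(0,\omega_0]$ is fixed, with $\omega_0$ given by Lemma 4.1.

**Algorithm 1 (V-cycle).** Set $B_1=A_1^{-1}$. For $k\ge2$, compute $B_kf$ as follows.

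1. Pre-smooth: $w=S_kf$.
2. Correct: $w\leftarrow w+I_{k-1}^kB_{k-1}(I_{k-1}^k)^T(f-A_kw)$.
3. Post-smooth: $B_kf=w+S_k(f-A_kw)$.

**Conventions.** Throughout, $\varphi\le1-\theta$ for a fixed $\theta>0$, and $h/\delta$ is below a sufficiently small constant. Constants depend only on $d$, $\mathcal T_1$, $\Omega$, $\Omega_D$, the mesh constants, $\Lambda$, $\theta$ and $\omega$, unless further dependence is indicated. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $|q|_T=\sup_T|q|$.

We record some elementary facts. For every set $E$,

$$
|\{\xi\in\Omega:\operatorname{dist}(\xi,E^c)>h\}|\le\nu(E)\le|\{\xi:\operatorname{dist}(\xi,E)\le h\}|. \tag{2.3}
$$

A particle sees the whole interior of any simplex containing it. Hence, for a constant $\theta_0>0$,

$$
c\delta^d\le\nu(H_x)\le C\delta^d,\qquad \int\mu(x,y)\,d\nu(y)\ge\theta_0\delta^d. \tag{2.4}
$$

The simplices of $\mathcal T_k$ meeting a connected open subset of $\Omega$ are chain-connected, because removing the faces of dimension $d-2$ does not disconnect that subset. The interior of the union of two adjacent simplices is star-shaped with respect to a ball. Applying the classical Korn inequality on these unions for $\mathcal T_1$, and following chains from $\Omega_D$, gives

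$$
\|v\|+\|\nabla v\|\le C\|\operatorname{sym}\nabla v\|\qquad(v\in\mathcal M_L). \tag{2.5}
$$

We use a reference norm of the type employed in [16], which does not depend on the damage:

$$
\|u\|_*^2=\min_{v\in\mathcal M_L}\Big(\delta^{-2}\int|u-v|^2d\nu+\|\nabla v\|^2\Big).
$$

Writing $u=(u-v)+v$ and integrating $\nabla v$ along the bonds shows that

$$
\delta^{-d-2}\int\!\!\int_{H_x}|u(y)-u(x)|^2\,d\nu(y)\,d\nu(x)\le C\|u\|_*^2. \tag{2.6}
$$

**Lemma 2.1.** *Let $q_T$, $T\in\mathcal T_k$, be affine maps with $q_T=0$ for $T\subset\Omega_D$. Then some $v\in\mathcal M_k$ satisfies*
$$\sum_T|v-q_T|_T^2\le C\sum_{T\sim T'}|q_T-q_{T'}|_T^2 .$$

*Proof.* At each node, give $v$ the value of $q_T$ for one simplex $T$ of the node, chosen in $\Omega_D$ if possible. Every other simplex of the node is joined to $T$ by a chain of bounded length. The triangle inequality along these chains bounds $v-q_T$ at all vertices. ∎

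## 3. Korn inequality for the damaged model

For $0<\varepsilon\le1/2$ let

$$
Z_\varepsilon=\{x\in X:\ \varphi(x)>1/2-\varepsilon\}.
$$

Both $\|u\|_*^2$ and $\int\mathcal E_u\,d\nu$ scale like $\delta^{d-2}$ under dilations, so we take $\delta=1$ in the lemmas of this section.

Fix the union $Q$ of two adjacent simplices of $\mathcal T_L$. Consider the points that can be joined to the interior of $Q$ by a path in $\Omega$ of length less than $2$. Let $\mathcal N$ be the set of simplices of $\mathcal T_L$ containing such a point, and let $N$ be their union. Then $\mathcal N$ is chain-connected and has boundedly many members. Moreover, $H_x\subset N$ for $x\in X\cap Q$.

Let $\mathbb B_j$, $0\le j\le3$, be the ball of radius $R-j$ about a point of $Q$, where the constant $R\ge4$ is so large that $N\subset\mathbb B_3$. For a given displacement $u$ and a polynomial $q$, put

$$
\eta^2=\int_{\mathbb B_0}\mathcal E_u\,d\nu,\qquad \|q\|_\infty=\sup_{\mathbb B_0}|q| .
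$$

We use the Remez inequality [3]: if $q\ne0$ has degree at most $p$ and $\mathbb B\subset\mathbb R^n$ is a ball, then

$$
\big|\{\xi\in\mathbb B:\ |q(\xi)|\le t\sup\nolimits_{\mathbb B}|q|\}\big|\le C_{n,p}\,t^{1/p}|\mathbb B|. \tag{3.1}
$$

**Lemma 3.1.** *Let $q$ have degree at most $p\in\{1,2\}$. Let $g:X\to[0,1]$ vanish outside $\mathbb B_0$, with $\int g\,d\nu\ge\tau$. If $h\le c\tau^p$, then*
$$\int g\,|q|^2d\nu\ge c\,\tau^{2p+1}\|q\|_\infty^2 .$$

*Proof.* If $\pi(\xi)\in\mathbb B_0$, then $|q(\pi(\xi))-q(\xi)|\le Ch\|q\|_\infty$. By (3.1) in the doubled ball, the particles of $\mathbb B_0$ with $|q|\le t\|q\|_\infty$ have measure at most $C(t+h)^{1/p}$. This is at most $\tau/2$ for $t=c\tau^p$. Integrate over the remaining particles. ∎

**Lemma 3.2.** *Let $x,x'\in X$ and $0<t\le1$. If $\operatorname{dist}(x,\partial\Omega)\ge t$ and $\sigma=|x-x'|\le t/2$, then $\nu(H_x\triangle H_{x'})\le C(\sigma/t+h)$.*

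*Proof.* Let $y\in H_x\triangle H_{x'}$. Either $y$ is within $\sigma$ of the unit sphere about $x$, or exactly one of $[x,y]$ and $[x',y]$ lies in $\Omega$.

In the second case, move a point $z$ along $[x,x']$, starting from the end that sees $y$. Stop when $[z,y]$ first meets $\partial\Omega$, which is a union of facets of $\mathcal T_1$. Both $z$ and $y$ lie in $\Omega$. A transversal intersection with the relative interior of a boundary facet would persist for earlier positions of $z$. Therefore $[z,y]$ contains a point $p$ of a $(d-2)$-dimensional face $E\subset\partial\Omega$ of $\mathcal T_1$.

Write $p=z+\lambda(y-z)$. Then $\lambda\ge t/4$, so $y$ is within $4\sigma/t$ of $x+(p-x)/\lambda$. This point lies in a fixed hyperplane through $x$ and $E$. There are boundedly many faces $E$, and (2.3) finishes the proof. ∎

Call $(Y,r)$ a *$\tau$-piece* if $Y\subset X\cap\mathbb B_0$, $r$ is a rigid motion, and

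$$
\nu(Y)\ge\tau,\qquad |u-r|\le\eta/\tau\quad\text{on }Y.
$$

The next two lemmas use only (2.4). Their constants do not involve $\varepsilon$.

**Lemma 3.3.** *For every $\tau>0$ there is $\tau'>0$ such that, if $h\le\tau'$, every $V\subset X\cap\mathbb B_0$ with $\nu(V)\ge\tau$ contains a $\tau'$-piece.*

*Proof.* Constants in this proof may depend on $\tau$. Let $M^2=2/(\theta_0\tau)$. Put $g(y,x)=\mu(y,x)$ if $y\in V$ and $|s_u(y,x)|\le M\eta$, and $g=0$ otherwise. By (2.4) and Chebyshev's inequality, $\iint g\ge\theta_0\tau/2$. Jensen's inequality gives

$$
\int_{X^{d+1}}\Big(\int\prod_{i=0}^dg(y,x_i)\,d\nu(y)\Big)d\nu(x_0)\cdots d\nu(x_d)
=\int_V\Big(\int g(y,x)\,d\nu(x)\Big)^{d+1}d\nu(y)\ge c .
$$

Only points $x_i$ within distance $1$ of $\mathbb B_0$ contribute. The tuples in which some $x_i$ is within $t$ of the affine hull of its predecessors contribute at most $C(t+h)$. Take $t$ and $h$ below a small constant. We obtain a tuple for which the matrix with rows $x_i-x_0$ has a bounded inverse and

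$$
Y=\{y\in V:\ g(y,x_i)>0\text{ for }0\le i\le d\}
$$

has measure at least $c$.

For $y\in Y$, subtracting $s_u(y,x_i)$ from $s_u(y,x_0)$ gives

$$
u(y)\cdot(x_i-x_0)=u(x_0)\cdot(y-x_0)-u(x_i)\cdot(y-x_i)+O(\eta),\qquad 1\le i\le d .
$$

Hence there is an affine map $p$ with $|u-p|\le C\eta$ on $Y$. The quadratic polynomial $q(y)=(p(y)-u(x_0))\cdot(y-x_0)$ equals $s_u(y,x_0)+O(\eta)$ on $Y$, so it is $O(\eta)$ there. Lemma 3.1 yields $\|q\|_\infty\le C\eta$.

The Hessian of $q$ is $2\operatorname{sym}\nabla p$, and therefore $|\operatorname{sym}\nabla p|\le C\eta$. The rigid motion $r(y)=p(y)-(\operatorname{sym}\nabla p)(y-x_0)$ has the required property. ∎

**Lemma 3.4.** *(i) Let $x\in X\cap\mathbb B_1$, let $\int_Y\mu(x,y)\,d\nu(y)\ge\tau$, and let $h\le c\tau$. If $r$ is a rigid motion with $|u-r|\le\zeta$ on $Y$, then*
$$|u(x)-r(x)|^2\le C\tau^{-3}\big(\mathcal E_u(x)+\zeta^2\big).$$

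*(ii) There are rigid motions $r_1,\dots,r_m$, with $m\le C$, such that*
$$\min_j|u(x)-r_j(x)|^2\le C\big(\mathcal E_u(x)+\eta^2\big)\qquad\text{for all }x\in X\cap\mathbb B_1 .$$

*Proof.* Since $s_r=0$,
$$(u-r)(x)\cdot(y-x)=(u-r)(y)\cdot(y-x)-s_u(x,y).$$
Square this identity and integrate over $Y$ with the weight $\mu(x,y)$. Lemma 3.1 with $p=1$, applied to the left side, proves (i).

For (ii), remove pieces from $X\cap\mathbb B_0$ by Lemma 3.3 until the remainder has measure less than $\theta_0/2$. This takes $m\le C$ steps. By (2.4), each $x\in X\cap\mathbb B_1$ has bonds of total weight at least $\theta_0/(2m)$ into one of the pieces. Apply (i). ∎

Locally, then, the body behaves like boundedly many rigid bodies, which may interpenetrate. The following lemma shows that below the threshold they must move together. It is the only source of powers of $\varepsilon$.

**Lemma 3.5.** *For $\tau,t\in(0,1]$ there is $\kappa>0$ with the following property. Suppose that $h\le\kappa\varepsilon$ and $\nu(Z_\varepsilon\cap\mathbb B_0)\le\kappa\varepsilon$. Let $G\subset\Omega\cap\mathbb B_3$ be convex, with $\operatorname{dist}(G,\partial\Omega)\ge t$. Then any two $\tau$-pieces $(Y,r)$ and $(Y',r')$ contained in $G$ satisfy*
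$$\|r-r'\|_\infty\le C_{\tau,t}\,\varepsilon^{-2}\eta .$$

*Proof.* Constants may depend on $\tau$ and $t$. If $\nu(Y\cap Y')\ge\tau/2$, apply Lemma 3.1 to the components of $r-r'$. Otherwise replace $Y'$ by $Y'\setminus Y$, which has measure at least $\tau/2$. We may assume $r\ne r'$.

*Step 1: labels.* Add $r$ and $r'$ to the list of Lemma 3.4(ii), and again call its length $m$. Give each $x\in X\cap\mathbb B_1$ a label $j(x)$ such that

$$
|u(x)-r_{j(x)}(x)|^2\le C\big(\mathcal E_u(x)+\eta^2\big),
$$

using the label of $r$ on $Y$ and that of $r'$ on $Y'$. For $x\in X\cap\mathbb B_2$ put

$$
f(x)=\int\mu(x,y)\,\big|(r_{j(y)}-r_{j(x)})(x)\cdot(y-x)\big|^2d\nu(y).
$$

Since $r_{j(y)}(x)\cdot(y-x)=r_{j(y)}(y)\cdot(y-x)$, the quantity being squared differs from $s_u(x,y)$ by at most $|u(x)-r_{j(x)}(x)|+|u(y)-r_{j(y)}(y)|$. Consequently

$$
\int_{\mathbb B_2}f\,d\nu\le C\eta^2. \tag{3.2}
$$

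Let $\Delta=\|r-r'\|_\infty/m$. The $m$ numbers $\|r_j-r\|_\infty$ leave a gap of length at least $\Delta$ in the interval $[0,\|r-r'\|_\infty]$. Let $X^-$ and $X^+$ be the sets of particles whose labels lie below and above this gap. Then $Y\subset X^-$ and $Y'\subset X^+$. Let $\mathcal W$ be the set of differences of two motions on opposite sides of the gap. Every $w\in\mathcal W$ satisfies $\|w\|_\infty\ge\Delta$.

*Step 2: segments on which all relative motions are large.* The set $\pi^{-1}(Y)\times\pi^{-1}(Y')$ has Lebesgue measure at least $\tau^2/2$. For each $w\in\mathcal W$, apply (3.1) in $\mathbb R^{2d}$ to the polynomial $w(\xi)\cdot(\xi'-\xi)$, whose supremum on $\mathbb B_0\times\mathbb B_0$ is at least $\|w\|_\infty$. We obtain a subset $P$ of measure at least $\tau^2/4$ on which

$$
|w(\xi)\cdot(\xi'-\xi)|\ge c\|w\|_\infty\qquad\text{for all }w\in\mathcal W .
$$

Because $w$ is rigid, $w(z)\cdot(\xi'-\xi)$ is constant for $z\in[\xi,\xi']$. Thus $|w|\ge c\|w\|_\infty$ on the whole segment.

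Let $n=\lceil n_0/\varepsilon\rceil$, with a constant $n_0$ chosen below. For $(\xi,\xi')\in P$ define

$$
x_i=\pi\big(\xi+\tfrac in(\xi'-\xi)\big),\qquad 0\le i\le n .
$$

For small $\kappa$ these particles are well defined and lie within $2h$ of $G$. They belong to $\mathbb B_2$, have distance at least $t/2$ from $\partial\Omega$, and satisfy

$$
|w(x_i)|\ge(c-Ch)\|w\|_\infty\ge c'\Delta\qquad(w\in\mathcal W). \tag{3.3}
$$

*Step 3: every such segment contains a costly particle.* Since $x_0\in X^-$ and $x_n\in X^+$, there are consecutive particles $x\in X^-$ and $x'\in X^+$. Their distance is at most $2R\varepsilon/n_0+2h$. For large $n_0$ and small $\kappa$, Lemma 3.2 gives $\nu(H_x\triangle H_{x'})\le\varepsilon\nu(H_x)$.

Suppose that neither particle is in $Z_\varepsilon$. Then

$$
\begin{aligned}
\int\min\{\mu(x,y),\mu(x',y)\}\,d\nu(y)
&\ge(\tfrac12+\varepsilon)\big(\nu(H_x)+\nu(H_{x'})\big)-\nu(H_x\cup H_{x'})\\
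&=\varepsilon\big(\nu(H_x)+\nu(H_{x'})\big)-\tfrac12\nu(H_x\triangle H_{x'})\ \ge\ c\varepsilon .
\end{aligned}
$$

Each common neighbor lies on the opposite side of the gap from one of $x,x'$. So one of the two, say $\bar x$, has bonds of weight at least $c\varepsilon/(2m)$ to particles carrying a single label from the opposite side. Apply Lemma 3.1 to $y\mapsto w(\bar x)\cdot(y-\bar x)$ with the corresponding $w\in\mathcal W$. By (3.3),

$$
f(\bar x)\ge c_1\varepsilon^3\Delta^2 .
$$

*Step 4: counting.* Let
$$W=\{x\in X\cap\mathbb B_2:\ f(x)\ge c_1\varepsilon^3\Delta^2\text{ or }x\in Z_\varepsilon\}.$$
By Step 3, every pair in $P$ has $x_i\in W$ for some $i$. For fixed $i$, one of $i/n$ and $1-i/n$ is at least $1/2$. Integrating first in the corresponding variable shows that the pairs with $x_i\in W$ have measure at most $2^d|\mathbb B_0|\nu(W)$. Therefore

$$
\tau^2/4\le(n+1)2^d|\mathbb B_0|\,\nu(W),
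$$

and so $\nu(W)\ge c_2\varepsilon$, with $c_2$ independent of $\kappa$. Taking $\kappa\le c_2/2$ gives $\nu(W\setminus Z_\varepsilon)\ge c_2\varepsilon/2$. Now (3.2) yields $\varepsilon^4\Delta^2\le C\eta^2$. ∎

**Lemma 3.6.** *There is a constant $\kappa>0$ such that, if $h\le\kappa\varepsilon$ and $\nu(Z_\varepsilon\cap\mathbb B_0)\le\kappa\varepsilon$, then some rigid motion $r$ satisfies*
$$\int_Q|u-r|^2d\nu\le C\varepsilon^{-4}\eta^2 .$$

*Proof.* By shape regularity there is a constant $\rho>0$ with the following property. For adjacent $T,T'\in\mathcal N$, the ball of radius $2\rho$ about the barycenter of their common facet lies in the interior of $T\cup T'$. Let $G_{TT'}$ be the concentric ball of radius $\rho$.

Let $T_t=\{z\in T:\operatorname{dist}(z,\partial T)\ge t\}$. Fix a constant $t\le\rho/2$ so small that, for $h\le t$, the sets $T\setminus T_t$ with $T\in\mathcal N$ have total measure at most $\theta_0/4$.

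By Lemma 3.3, choose boundedly many pieces in each $T_t$ so that they cover all these sets, up to a total measure of $\theta_0/4$. Also choose one piece in each of $G_{TT'}\cap T_t$ and $G_{TT'}\cap T'_t$. This is possible because these sets contain balls of radius $\rho/4$. All the chosen pieces are $\tau$-pieces for one constant $\tau$.

Since $\mathcal N$ is chain-connected, any two pieces are linked by a bounded sequence of pieces in which consecutive members lie in a common convex set $T_t$ or $G_{TT'}$. Lemma 3.5 therefore gives a single rigid motion $r$ with $|u-r|\le C\varepsilon^{-2}\eta$ on the union $Y$ of the pieces.

For $x\in X\cap Q$ we have $\nu(H_x\setminus Y)\le\theta_0/2$. Apply Lemma 3.4(i) with the weight $\theta_0/2$, and integrate over $Q$. ∎

Where the threshold is exceeded, boundedly many degrees of freedom must be set aside.

**Lemma 3.7.** *For $0<\sigma<1$ there is a subspace of $\mathcal M_J$, of codimension at most $C\sigma^{-2}$, on which*
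$$
\min_{b\in\mathbb R^d}\int_Q|u-b|^2d\nu\le C\eta^2+\sigma^2\min_{b\in\mathbb R^d}\int_N|u-b|^2d\nu .
$$

*Proof.* Let $u'$ be $u$ minus its $\nu$-mean over $N$, and write $z=y-x$. By Lemma 3.1, $\Gamma_x=\int\mu(x,y)\,zz^Td\nu(y)\ge cI$. For $x\in X\cap Q$,

$$
u'(x)=\Gamma_x^{-1}\int_N\mu(x,y)\,zz^Tu'(y)\,d\nu(y)-\Gamma_x^{-1}\int\mu(x,y)\,z\,s_u(x,y)\,d\nu(y).
$$

The last term is bounded by $C\mathcal E_u(x)^{1/2}$. The first defines an operator from $L^2(N,\nu)$ to $L^2(Q,\nu)$ whose Hilbert–Schmidt norm is at most $C$. At most $C\sigma^{-2}$ of its singular values exceed $\sigma/2$. Require $u'$ to be orthogonal to the corresponding right singular vectors. ∎

We now return to a general horizon.

**Theorem 3.8.** *Let $\varphi\le1-\theta$, $0<\varepsilon\le1/2$ and $h\le\kappa\varepsilon\delta$. There is a subspace of $\mathcal M_J$, of codimension at most $C\nu(Z_\varepsilon)/(\varepsilon\delta^d)$, on which*

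$$
\|u\|_*^2\le C\varepsilon^{-4}\int\mathcal E_u\,d\nu. \tag{3.4}
$$

*In particular, (3.4) holds on all of $\mathcal M_J$ if $\varphi\le1/2-\varepsilon$.*

*Proof.* Rescale to $\delta=1$. For each union $Q$ of two adjacent simplices of $\mathcal T_L$, let $\beta_Q$ be the minimum of $\int_Q|u-r|^2d\nu$ over rigid motions. Let $r_T$ be a minimizer on the single simplex $T$, with $r_T=0$ for $T\subset\Omega_D$. If $Q=T\cup T'$, compare $r_T$ and $r_{T'}$ with a minimizer on $Q$. Lemma 3.1 gives

$$
\int_T|u-r_T|^2d\nu+|r_T-r_{T'}|_T^2\le C\beta_Q .
$$

Let $v\in\mathcal M_L$ be obtained from the $r_T$ by Lemma 2.1. On $T$ we have $|\operatorname{sym}\nabla v|\le C|v-r_T|_T$. The gradient bound in (2.5) is scale invariant, so

$$
\|u\|_*^2\le\int|u-v|^2d\nu+C\|\operatorname{sym}\nabla v\|^2\le C\sum_Q\beta_Q. \tag{3.5}
$$

Call $Q$ *bad* if its ball satisfies $\nu(Z_\varepsilon\cap\mathbb B_0)>\kappa\varepsilon$. The balls have bounded overlap, so at most $C\nu(Z_\varepsilon)/\varepsilon$ of the $Q$ are bad. Intersect the subspaces of Lemma 3.7 over the bad $Q$, and apply Lemma 3.6 to the others.

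For every $\tilde v\in\mathcal M_L$, chain-connectedness of $\mathcal N$ gives

$$
\min_b\int_N|u-b|^2d\nu\le C\int_N|u-\tilde v|^2d\nu+C\int_N|\nabla\tilde v|^2d\xi .
$$

Choose $\tilde v$ to attain $\|u\|_*$. On the intersection of the subspaces, (3.5) becomes

$$
\|u\|_*^2\le C\varepsilon^{-4}\int\mathcal E_u\,d\nu+C\sigma^2\|u\|_*^2 .
$$

A small constant $\sigma$ absorbs the last term. ∎

Because the estimate is uniform in $\delta$, it also gives a continuum Korn inequality for singular kernels, including fractional ones.

**Corollary 3.9.** *Let the interior of every simplex of $\mathcal T_1$ contain a closed ball of radius $2\delta_0$. Let $\mu:\Omega^2\to[0,1]$ be symmetric and measurable. Suppose that, for every $x\in\Omega$ and every $\delta\le\delta_0$, the mean of $\mu(x,\cdot)$ over $\{y:|y-x|\le\delta,\ [x,y]\subset\Omega\}$ is at least $1/2+\varepsilon$. Let $\varrho\ge0$ be nonincreasing and vanish beyond $\delta_0$. Then every $u\in L^2(\Omega)^d$ vanishing on $\Omega_D$ satisfies*

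$$
\iint_{[x,y]\subset\Omega}\varrho(|y-x|)\,|u(y)-u(x)|^2\,dx\,dy
\le C\varepsilon^{-4}\iint_{[x,y]\subset\Omega}\mu(x,y)\,\varrho(|y-x|)\,\frac{s_u(x,y)^2}{|y-x|^2}\,dx\,dy,
$$

*with $C$ independent of $\varrho$, $\mu$ and $\varepsilon$.*

*Proof.* The proofs of (2.6) and (3.4) do not use the finiteness of $X$. Take $X=\Omega$, $\pi=\mathrm{id}$ and $h=0$. For each $\delta\le\delta_0$, uniform refinement of $\mathcal T_1$ supplies a suitable mesh $\mathcal T_L$. This proves the inequality when $\varrho$ is the indicator function of $(0,\delta)$. Integrate over the level sets of $\varrho$. ∎

## 4. Convergence of the V-cycle MGM with broken bonds

We first show that $B_J^{-1}$ defines a norm equivalent to $\|\cdot\|_*$ for every pattern with $\varphi\le1-\theta$. No power of $\varepsilon$ is lost in this step.

**Lemma 4.1.** *For $v\in\mathcal M_L$,*
$$c\|\nabla v\|^2\le a(v,v)\le C\|\nabla v\|^2 .$$
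*The diagonal entries of $A_k$ are comparable to $h_k^{d-2}$ for $k\le L$, and to $\delta^{-2}\nu(\{x\})$ for $k=J$. There is a constant $\omega_0>0$ such that $\omega_0A_k\le D_k$ for all $k$.*

*Proof.* Let $w$ be continuous and piecewise affine on $\Omega$, with $|\nabla w|\le g$ on the simplices met by the bonds of $x$. Then $|s_w(x,y)|\le g\delta|y-x|$, so (2.1) and (2.2) give

$$
a_x(w,w)\le\Lambda g^2. \tag{4.1}
$$

This proves the upper bound for $a(v,v)$.

Each $T\in\mathcal T_L$ contains a ball of radius $\delta$ whose particles have $H_x\subset T$. For these particles, $s_v(x,y)=(y-x)\cdot(\operatorname{sym}\nabla v|_T)(y-x)$. By (2.4) and Lemma 3.1 with $p=2$, they satisfy $\mathcal E_v(x)\ge c\,|\operatorname{sym}\nabla v|_T|^2$. The lower bound follows from (2.5).

Taking $v\in\Psi_k$ gives the claim about $D_k$ for $k\le L$. Bounded overlap of the basis functions then gives $A_k\le CD_k$.

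On the finest level, (2.1), (2.2) and symmetry give $a(u,u)\le4\Lambda\delta^{-2}\int|u|^2d\nu$. If $u$ is a unit vector at $x$ and zero elsewhere, Lemma 3.1 with $p=1$ gives $\mathcal E_u(x)\ge c\delta^{-2}$. These two estimates prove the claims for $k=J$. ∎

**Lemma 4.2.** *For $v\in\mathcal M_L$ there are $v_k\in\mathcal M_k$, with $v_L=v$, such that*

$$
\|\nabla v_1\|^2+\sum_{k=2}^Lh_k^{-2}\|v_k-v_{k-1}\|^2+\sum_{k=2}^Lh_k^{2-d}\sum_{\psi\in\Psi_k}a(v_{k-1},\psi)^2\le C\|\nabla v\|^2. \tag{4.2}
$$

*Proof.* *Step 1: the decomposition.* Dorronsoro's theorem [10] states that, for $F\in H^1(\mathbb R^d)$,

$$
\int_0^\infty\!\!\int_{\mathbb R^d}t^{-d-2}\min_{q\text{ affine}}\int_{|\xi-x|<t}|F-q|^2\,d\xi\,dx\,\frac{dt}t\le C\int|\nabla F|^2 .
$$

Apply it to an $H^1$ extension of $v$ from each pair of adjacent simplices of $\mathcal T_1$. Every adjacent pair of $\mathcal T_k$ lies in such a pair. Hence

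$$
\sum_kh_k^{-2}\sum_{T\sim T'\text{ in }\mathcal T_k}\ \min_{q\text{ affine}}\int_{T\cup T'}|v-q|^2\le C\|\nabla v\|^2 .
$$

Let $q_T$ be the $L^2(T)$ projection of $v$ onto the affine maps, and construct $v_k$ from these by Lemma 2.1. Then $v_L=v$, and

$$
\sum_kh_k^{-2}\Big(\|v-v_k\|^2+\sum_{T\in\mathcal T_k}\int_T|v-q_T|^2+h_k^d\sum_{T\sim T'}|q_T-q_{T'}|_T^2\Big)\le C\|\nabla v\|^2. \tag{4.3}
$$

Together with (2.5) and the inverse inequality on $\mathcal M_1$, this bounds the first two terms of (4.2).

*Step 2: reduction to affine maps.* For $\psi\in\Psi_k$ choose a simplex $T(\psi)\in\mathcal T_k$ in its support. The number $a_x(\psi,\psi)$ vanishes unless $\psi\neq0$ somewhere in $H_x$. The particles with this property have measure at most $Ch_k^d$. Their bonds stay within path distance $3\delta$ of $\{\psi\ne0\}$, and hence in a chain-connected set $\mathcal N(\psi)\subset\mathcal T_k$ of bounded size.

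The Cauchy–Schwarz inequality for $a_x$, (4.1) and the inverse inequality give

$$
|a(v_{k-1}-q_{T(\psi)},\psi)|\le Ch_k^{d-2}\max_{T\in\mathcal N(\psi)}\big(|v_{k-1}-q_T|_T+|q_T-q_{T(\psi)}|_T\big).
$$

Estimating the last difference along a chain and using (4.3), we get

$$
\sum_{k\ge2}h_k^{2-d}\sum_{\psi\in\Psi_k}a(v_{k-1}-q_{T(\psi)},\psi)^2\le C\|\nabla v\|^2. \tag{4.4}
$$

*Step 3: the affine terms.* For $w_k\in\mathcal M_k$ we have the standard bound

$$
\Big\|\nabla\sum_kw_k\Big\|^2\le C\sum_kh_k^{-2}\|w_k\|^2. \tag{4.5}
$$

Indeed, for $j\le k$, integrating by parts on each simplex of $\mathcal T_j$ and using inverse trace inequalities gives
$$|(\nabla w_j,\nabla w_k)|\le C2^{-(k-j)/2}\,h_j^{-1}\|w_j\|\,h_k^{-1}\|w_k\| .$$

Let $\ell$ be one of the $d^2$ linear maps $x\mapsto x_i\mathbf e_j$. For $T\in\mathcal T_k$ put

$$
\alpha_T=h_k^{2-d}\sum_{\psi\in\Psi_k:\ T(\psi)=T}a(\ell,\psi)^2 .
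$$

Fix a simplex $T_0$ of any level, and let $\Sigma$ be the sum of the $\alpha_T$ over $T_0$ and its descendants. Let $w$ be the sum of $h_k^{2-d}a(\ell,\psi)\psi$ over the same basis functions. Then $\Sigma=a(\ell,w)$, and $a(w,w)\le C\Sigma$ by (4.5) and Lemma 4.1. Furthermore, $a_x(w,w)$ vanishes outside a set of measure $C|T_0|$, while $a_x(\ell,\ell)\le\Lambda$. Thus $\Sigma\le C|T_0|^{1/2}\Sigma^{1/2}$, which means $\Sigma\le C|T_0|$.

This is the hypothesis of the Carleson embedding theorem [4] in its form for nested partitions. Its conclusion is

$$
\sum_T\alpha_T\Big(\frac1{|T|}\int_T|\nabla v|\Big)^2\le C\|\nabla v\|^2 .
$$

The Poincaré inequality in $L^1(T)$ gives $|\nabla q_T|\le C|T|^{-1}\int_T|\nabla v|$. Since $a$ annihilates constants, summing over the maps $\ell$ yields

$$
\sum_kh_k^{2-d}\sum_{\psi\in\Psi_k}a(q_{T(\psi)},\psi)^2\le C\|\nabla v\|^2 .
$$

With (4.4), this bounds the third term of (4.2). ∎

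**Lemma 4.3.** *The matrix $B_J$ is symmetric positive definite, $A_J\le B_J^{-1}$, and*
$$c\|u\|_*^2\le(B_J^{-1}u,u)\le C\|u\|_*^2\qquad(u\in\mathcal M_J).$$

*Proof.* We use the usual recursion for the V-cycle; compare [23]. Write $P=I_{k-1}^k$ and $\bar S_k=2S_k-S_kA_kS_k$. Lemma 4.1 gives $S_k\le\bar S_k\le2S_k$ and $A_kS_kA_k\le A_k$. Algorithm 1 gives

$$
B_k=\bar S_k+K_kPB_{k-1}P^TK_k^T,\qquad 
A_k-A_kB_kA_k=K_k^T\big(A_k-A_kPB_{k-1}P^TA_k\big)K_k .
$$

By induction, $B_k$ is positive definite and the eigenvalues of $B_kA_k$ lie in $[0,1]$. Inverting the first identity gives

$$
\|u\|_{B_k^{-1}}^2=\min_{v\in\mathcal M_{k-1}}\Big(\|v\|_{B_{k-1}^{-1}}^2+\|u-K_kPv\|_{\bar S_k^{-1}}^2\Big). \tag{4.6}
$$

Let $v$ attain $\|u\|_*$, take $v_1,\dots,v_L$ from Lemma 4.2, and put $v_J=u$. Omitting prolongations from the notation, (4.6) yields

$$
\|u\|_{B_J^{-1}}^2\le a(v_1,v_1)+2\sum_{k=2}^J\Big(\|v_k-v_{k-1}\|_{S_k^{-1}}^2+\|A_kv_{k-1}\|_{S_k}^2\Big).
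$$

By Lemmas 4.1 and 4.2, the terms of levels $k\le L$ add up to at most $C\|\nabla v\|^2$. The terms with $k=J$ are bounded by $C\delta^{-2}\int|u-v|^2d\nu+2a(v,v)$. This proves the upper bound.

For the lower bound, let $v$ attain (4.6) for $k=J$. Then $c\|\nabla v\|^2\le a(v,v)\le\|v\|_{B_L^{-1}}^2$, and

$$
c\delta^{-2}\int|u-v|^2d\nu\le\|u-v\|_{S_J^{-1}}^2\le4\|u-K_Jv\|_{\bar S_J^{-1}}^2+2a(v,v).
$$

Adding the two estimates completes the proof. ∎

### 4.1. Uniform convergence below the threshold

**Theorem 4.4.** *In the setting of Section 2, with $\theta=1/2$, let $0<\varepsilon\le1/2$ and $h\le\kappa\varepsilon\delta$. For every damage pattern with $\varphi\le1/2-\varepsilon$, the matrix $A_J$ is positive definite and*

$$
\|I-B_JA_J\|_{A_J}\le1-c\,\varepsilon^4 .
$$

*The constants $\kappa,c>0$ are independent of $\varepsilon$, $h$, $\delta$, $J$, the particles and the pattern.*

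*Proof.* Theorem 3.8, (2.1) and Lemma 4.3 give $c\varepsilon^4B_J^{-1}\le A_J\le B_J^{-1}$. The matrix $I-B_JA_J$ is self-adjoint in the $A_J$ inner product, and its eigenvalues therefore lie in $[0,1-c\varepsilon^4]$. ∎

### 4.2. The spectrum above the threshold

**Theorem 4.5.** *In the setting of Section 2, let $\varphi\le1-\theta$, $0<\varepsilon\le1/2$ and $h\le\kappa\varepsilon\delta$. All eigenvalues of $B_JA_J$ lie in $[0,1]$, and the number of them below $c\varepsilon^4$ is at most*

$$
\frac{C}{\varepsilon\,\delta^d}\ \nu\big(\{x:\ \varphi(x)>1/2-\varepsilon\}\big).
$$

*The constants may depend on $\theta$, but not on $\varepsilon$, $h$, $\delta$, $J$, the particles or the pattern.*

*Proof.* On the subspace of Theorem 3.8, Lemma 4.3 gives $a(u,u)\ge c\varepsilon^4(B_J^{-1}u,u)$. Apply the Courant–Fischer principle. ∎

The total number of broken bonds does not enter this bound. Almost half of the bonds may be removed throughout the body without contributing to it.

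### 4.3. Operation count

For the bond-based and state-based materials of Section 2.1, a product with $A_J$ costs a bounded number of operations per bond. Since $h_k\ge c\delta$, each coarse matrix has boundedly many entries per row, and all coarse levels together cost $O(\delta^{-d})$. One V-cycle is therefore linear in the number of bonds, which is the size of the data describing a general damage pattern. Under the assumptions of Theorem 4.4, the conjugate gradient method preconditioned by $B_J$ reduces the error by a fixed factor in $O(\varepsilon^{-2})$ steps.

## 5. Sharpness of the convergence estimate

Fix an open ball $G$, of radius $\rho$, whose double lies in the interior of a simplex of $\mathcal T_1$ not contained in $\Omega_D$.

**Theorem 5.1.** *There are constants $\kappa_1,C>0$ with the following property. In the setting of Section 2, let $0<\varepsilon\le1/2$, $\delta\le\kappa_1\varepsilon$ and $h\le\kappa_1\varepsilon\delta$. Then there is a pattern with values in $\{0,1\}$ and $\varphi\le1/2-\varepsilon$ such that, for every stiffness form satisfying (2.1) and (2.2),*

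$$
\|I-B_JA_J\|_{A_J}\ge1-C\varepsilon^4 .
$$

*Proof.* Take $\kappa_1\le\min\{\kappa,\rho/4,1\}$, and let $M$ be a large constant. If $M\varepsilon>1/4$, the intact body satisfies the claim for a large $C$. Assume $M\varepsilon\le1/4$.

Call a bond *crossing* if exactly one of its ends is in $G$. Keep all bonds that are not crossing. Keep a crossing bond $\{x,y\}$ exactly when one end is within $M\varepsilon\delta$ of $\partial G$ and

$$
y-x\in\Pi:=\{z:\ \delta/2\le|z|\le\delta,\ |z_1|\le M\varepsilon\delta\}.
$$

*The damage index.* Let $x$ have a crossing bond, and let $t=\operatorname{dist}(x,\partial G)\le\delta$. The ball of radius $\delta$ about $x$ lies in $\Omega$, and we measure volumes relative to it. Let $\mathbf n$ be the unit normal at the nearest point of $\partial G$, directed away from the side of $x$. Every crossing partner $y$ of $x$ satisfies

$$
(y-x)\cdot\mathbf n\ge t-\delta^2/\rho\ge t-\varepsilon\delta .
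$$

Case 1: $t>M\varepsilon\delta$. The broken bonds lie in a cap of relative volume at most $1/2-c(M-1)\varepsilon$.

Case 2: $t\le M\varepsilon\delta$. The broken bonds lie in $\{z\cdot\mathbf n\ge-\varepsilon\delta\}\setminus\Pi$. The set $\Pi$ is centrally symmetric, and its relative volume is at least $cM\varepsilon$ because $d\ge2$. The broken bonds thus lie in a set of relative volume at most $1/2+C\varepsilon-cM\varepsilon/2$.

By (2.3), passing from volume to $\nu$ changes these fractions by at most $Ch/\delta\le C\varepsilon$. None of these constants depends on $M$. Hence $\varphi\le1/2-\varepsilon$ when $M$ is large, and we fix such an $M$.

*The slow mode.* Let $u=\mathbf e_1$ in $G$ and $u=0$ elsewhere. Only the surviving crossing bonds are strained, and on them $|s_u|\le M\varepsilon\delta$. Each has one end in a layer of measure at most $C\varepsilon\delta$. Given that end, the other lies in a set of measure at most $C\varepsilon\delta^d$. By (2.1) and (2.2),

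$$
a(u,u)\le C\delta^{-d-4}(\varepsilon\delta)^2(\varepsilon\delta)(\varepsilon\delta^d)=C\varepsilon^4/\delta .
$$

The set of all crossing bonds, broken or not, has measure at least $c\delta^{d+1}$. Thus (2.6) gives $\|u\|_*^2\ge c/\delta$. By Lemma 4.3, the smallest eigenvalue of $B_JA_J$ is at most $a(u,u)/(B_J^{-1}u,u)\le C\varepsilon^4$. ∎

Theorems 4.4 and 5.1 prove (1.1).

**Remark 5.1.** If all crossing bonds are broken, the same computation gives $\varphi\le1/2+C(\delta+h/\delta)$, and $A_J$ is singular. Hence no bound on the damage index greater than $1/2$ guarantees even unique solvability.

**Example 5.1.** The order of the restriction $h\le\kappa\varepsilon\delta$ cannot be improved. Let $\Omega$ be a cube and let $X$ consist of the cell centers of a uniform grid. Choose coordinates so that $\{x_1=0\}$ is the grid plane nearest to the center of $G$. Break the bonds that cross this plane and have an end in $G$.

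A particle loses at most the bonds with one strict sign of $y_1-x_1$. Those with $y_1=x_1$ make up a fraction of at least $ch/\delta$ of its family. Hence $\varphi\le1/2-\varepsilon$ with $\varepsilon=c'h/\delta$.

Let $\chi$ be a Lipschitz function supported in $G$ and equal to one on the concentric ball of half the radius. Put $u=\chi\mathbf e_1$ for $x_1>0$ and $u=0$ otherwise. Every surviving bond has $|u(y)-u(x)|\le C|y-x|$, so $a(u,u)\le C$. On the other hand, $\|u\|_*^2\ge c/\delta$ by (2.6). The smallest eigenvalue of $B_JA_J$ is therefore at most $C\delta$. It tends to zero as $\delta\to0$ with $h/\delta$, and thus $\varepsilon$, fixed.

## 6. Conclusions

For the peridynamic models of Section 2 with a well resolved horizon, the damage index alone determines the worst-case behavior of the V-cycle. Convergence is uniform over all patterns whose index stays below $1/2$ by a margin $\varepsilon\ge h/(\kappa\delta)$, and the worst contraction gap has the exact order $\varepsilon^4$. One factor $\varepsilon$ is the thickness of the layer that holds an incipient crack together. A second is the fraction of bonds that must cross it. The other two arise because these bonds can be almost orthogonal to the relative motion.

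When the index exceeds the threshold but stays away from one, the small eigenvalues are counted by the region in which the threshold is approached or exceeded. The exact threshold for small fixed ratios $\delta/h$ is not determined here. Neither is the exponent for kernels that vanish at the horizon when damage is measured at that single scale.
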